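\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\Rightarrow}

\title[Universal consistency of kernel SVMs under HDLSS]
{Universal consistency of kernel support vector machines
in high-dimension, low-sample-size settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
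We determine which radial kernels make the support vector machine (SVM)
universally consistent in high-dimension, low-sample-size (HDLSS) settings.
No condition is put on the eigenvalues. Along a subsequence, any rescaled HDLSS
data converge to a vector of spikes together with a random noise level, and the
Bayes error of this pair is the best error attainable by continuous
distance-based rules. We prove that the SVM with the kernel
$\int e^{-t\|x-x'\|^2}\nu(dt)$ attains this error for all populations if and only
if the support of $\nu$ satisfies the M\"untz condition $\sum t/(1+t^2)=\infty$.
This includes the hard-margin SVM when the noise level is bounded away from zero.
Thus the Laplace kernel needs no tuning, bias correction or estimation of spikes.
When the condition fails, for every $q$ there are perfectly separable populations
in $\R^d$ on which the SVM misclassifies almost all of one class, even with $d^q$
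observations. For the Gaussian kernel no choice of the scale helps: it can be as
bad as guessing with $d^q$ observations, on populations which the Laplace kernel
separates with any diverging sample size.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In high-dimension, low-sample-size (HDLSS) data, the number $d$ of variables far
exceeds the number $n$ of observations. Consider two populations in $\R^d$,
labelled $+1$ and $-1$, and write $e(1)$ and $e(2)$ for the error rates of a
classifier on them. The basic question is whether these rates tend to zero as
$d\to\infty$ or, when that is impossible, whether the overall error rate tends to
its smallest possible value.

For the support vector machine (SVM) in a fixed dimension, the answer is well
known. A suitably regularized SVM with a universal kernel attains the Bayes error
for every distribution on a compact set \citep{steinwart2005}. Every non-constant
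mixture of Gaussian kernels is universal \citep{micchelli2006}, and the Gaussian
kernel remains universal on compact subsets of a Hilbert space
\citep{christmann2010}. These results do not cover HDLSS data, whose nearly
orthogonal noise vectors leave every compact set.

The HDLSS theory has instead proceeded model by model. Using the geometric
representation of \citet{hall2005}, \citet{nakayama2017,nakayama2020} found the
bias of the linear SVM and of the Gaussian kernel SVM, corrected it, and proposed a
scale for the Gaussian kernel. For finitely many dominant eigenvalues,
\citet{aoshima2019} constructed a consistent classifier by removing the spikes, and
\citet{chang2021} and \citet{kim2022} constructed linear rules which are consistent
with $n$ fixed. \citet{shamir2022} showed that orthogonal noise turns the linear
hard-margin SVM into a minimizer of a weighted squared hinge loss. For kernel
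regression with concentrated norms, \citet{ghorbani2021} and \citet{donhauser2021}
showed that the common rotation-invariant kernels all fit polynomials of low
degree.

\subsection{The spiked model and its limitation}

Our starting point is \citet{nakayama2026}. He showed that, under a spiked model,
the Gram matrix converges to that of a random finite-dimensional configuration
plus a diagonal matrix, and that the diagonal part is invisible to a new
observation. The first problem in his Section~12 is to treat the Gaussian kernel
in this setting and to find how its scale should be chosen.

In that model, the diagonal entry, which we call the noise level, is constant
within each class. This is a real restriction. It excludes multivariate $t$
noise, and any data whose quality varies between individuals. When the noise level
varies, it becomes one more coordinate of the limiting observation, and it may
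carry information on the label. This coordinate is not a direction in $\R^d$, and
universality in each fixed dimension does not tell whether a kernel can use it.

We therefore ask for the HDLSS counterpart of the universal consistency theorem.
Is there a kernel for which the SVM is optimal for all high-dimensional
populations, and if so, which kernels have this property?

\subsection{Contributions of this paper}

By \citet{schoenberg1938}, a non-constant continuous radial kernel which is
positive definite in all dimensions has, up to a factor and an additive constant,
the form
\begin{equation}
K(x,x')=\varphi(\|x-x'\|^2),\qquad \varphi(s)=\int e^{-ts}\,\nu(dt),
\label{eq:kernel}
\end{equation}
where $\nu$ is a probability measure on $(0,\infty)$. Let $\cT\subset(0,\infty)$ be
its support. The answer is given by the M\"untz condition
\begin{equation}
\sum_{t\in\cT}\frac{t}{1+t^2}=\infty.
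\tag{M}\label{eq:M}
\end{equation}
It holds whenever $\cT$ is uncountable. Examples are the Laplace kernel
$e^{-\|x-x'\|}$, the Mat\'ern kernels and the inverse multiquadrics. It fails for
the Gaussian kernel and for finite sums of Gaussian kernels. We obtain the
following results.

\begin{enumerate}[label=(\roman*)]
\item Any sequence of rescaled populations has, along a subsequence, a limiting
configuration. Its Bayes error $R^*$ is a lower bound for continuous
distance-based classifiers (Proposition~\ref{prop:lower}).

\item Under \eqref{eq:M}, the error rate of the SVM tends to $R^*$ as $d\to\infty$
and then $n\to\infty$ (Theorem~\ref{thm:bayes}). When $R^*=0$, the error rate also
tends to zero as $n$ and $d$ grow together, however slowly $n$ grows
(Theorem~\ref{thm:joint}).

\item If \eqref{eq:M} fails, no polynomial sample size and no regularization
makes the SVM universally consistent (Theorem~\ref{thm:necessity}). Hence
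\eqref{eq:M} is necessary and sufficient. This is our main result
(Theorem~\ref{thm:main}). The same dichotomy holds for kernel two-sample
discrepancies (Corollary~\ref{cor:mmd}).

\item We answer the question on the scale of the Gaussian kernel for growing $n$.
In the model of \citet{nakayama2026}, every fixed scale attains $R^*$
(Corollary~\ref{cor:nakayama}). When the noise level varies within the classes,
all scales can fail at once, even with $d^q$ observations
(Theorem~\ref{thm:gauss}).
\end{enumerate}

Several ingredients are known. The limiting configuration is a case of the
representation of \citet{dovbysh1982}. The form of the limiting kernel was found
by \citet{elkaroui2010} for elliptical noise, and its factorization for the
Gaussian kernel was used for denoising by \citet{landa2021}. The reduction to the
squared hinge loss is the idea of \citet{shamir2022}, and the splitting of a kernel
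by degree follows \citet{ghorbani2021} and \citet{donhauser2021}.
Condition~\eqref{eq:M} is that of the full M\"untz theorem \citep{borwein1996}, and
we adapt the classical proof by Blaschke products \citep[Chapter~15]{rudin1987}. As
far as we know, the characterization in (iii) and the separation between the
Gaussian and Laplace kernels in (iv) are new.

Section~\ref{sec:notation} fixes the setting, and Section~\ref{sec:config}
identifies $R^*$. Section~\ref{sec:muntz} contains the approximation argument.
Sections~\ref{sec:cons} and~\ref{sec:incons} prove sufficiency and necessity.
Section~\ref{sec:scale} treats the scale, and Section~\ref{sec:conclude} concludes.
Two auxiliary inequalities are proved in Appendix~\ref{app}.

\section{Notation and assumptions}
\label{sec:notation}

\subsection{Notation}

For each $d$, let $(x_i,y_i)$, $i=0,\dots,n$, be independent copies of a pair
$(x,y)\in\R^d\times\{\pm1\}$. The index $0$ denotes the new observation. We regard
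the data as already centred and rescaled, for instance by the square root of the
total variance. For a discriminant function $f$, let $R(f)$ be the probability of
$\sgn f(x_0)\ne y_0$ given the training data, where $\sgn0=1$. The rates $e(1)$ and
$e(2)$ are the same probability given also $y_0=1$ and $y_0=-1$, respectively. We
write $\bar f=\max\{-1,\min\{1,f\}\}$ for a function $f$, and $\wto$ for convergence
in distribution.

Let $H$ be the reproducing kernel Hilbert space of $K$ on $\R^d$. For $\rho\ge0$,
the SVM $\hat f=w+b$ minimizes
\[
\|w\|_H^2+\frac1\rho\sum_{i=1}^n\{1-y_i(w(x_i)+b)\}_+^2,\qquad w\in H,\ b\in\R.
\]
The case $\rho=0$ is the hard-margin SVM, in which the sum is constrained to
vanish. Let $G=(K(x_i,x_j))_{1\le i,j\le n}$ and suppose $G+\rho I\succ O$. If only
one label occurs, we put $\hat f=y_1$ and $\alpha=0$. Otherwise
$w=\sum_i\beta_iK(x_i,\cdot)$ with $\beta_i=y_i\alpha_i$, where $\alpha\ne0$ is the
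unique solution of the dual problem
\begin{equation}
\max\ 2\sum_i\alpha_i-\beta^T(G+\rho I)\beta
\quad\text{subject to}\quad \alpha\ge0,\quad\sum_i\beta_i=0.
\label{eq:dual}
\end{equation}
The Karush--Kuhn--Tucker conditions are
\begin{equation}
y_i\hat f(x_i)+\rho\alpha_i\ge1,\quad\text{with equality if }\alpha_i>0.
\label{eq:kkt}
\end{equation}
They give $\beta^T(G+\rho I)\beta=\sum_i\alpha_i\le\sqrt n\|\alpha\|$. Therefore
\begin{equation}
G+\rho I\succeq\kappa I\quad\text{implies}\quad
\|\alpha\|\le\sqrt n/\kappa\ \text{ and }\ \sum_i\alpha_i\le n/\kappa.
\label{eq:apriori}
\end{equation}

\subsection{Assumptions}

We write $x^{(j)}$ for the coordinates of $x$ in a non-random orthonormal basis,
which may depend on $d$, and put $x^{(j)}=0$ for $j>d$.

\begin{enumerate}[leftmargin=*]
\item[(S)] There are bases and a random element $(V,A,Y)$ of
$\ell_2\times[0,\infty)\times\{\pm1\}$ such that, for every $m$, as $d\to\infty$,
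\begin{equation}
(x^{(1)},\dots,x^{(m)},\|x\|^2,y)\wto(V^{(1)},\dots,V^{(m)},\|V\|^2+A,Y),
\label{eq:S1}
\end{equation}
and, for every $\eps>0$,
\begin{equation}
\lim_{m\to\infty}\limsup_{d\to\infty}
P\Bigl(\Bigl|\sum_{j>m}x_0^{(j)}x_1^{(j)}\Bigr|>\eps\Bigr)=0.
\label{eq:S2}
\end{equation}
\item[(N)] There are constants $a_0,\gamma>0$ and non-random orthogonal projections
$\Pi$ of $\R^d$ such that $\xi_i=\Pi x_i$ satisfy, for every $k$,
\[
P(\|\xi_0\|^2<a_0)+P(|\xi_0^T\xi_1|>d^{-\gamma}\|\xi_0\|\|\xi_1\|)=O(d^{-k}).
\]
\end{enumerate}

We call $V$ the spikes and $A$ the noise level. Lemma~\ref{lem:config} shows that
(S) only amounts to the choice of a subsequence. In the model of
\citet{nakayama2026}, $V$ has finitely many non-zero coordinates, spanning the mean
difference and the spiked directions, and $A$ equals his constant $c_{i0}$ on the
$i$th class. Condition (N) is needed only when $\rho$ may vanish and $n$ grows with
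$d$.

Put $Z=(V,A)\in\cZ=\ell_2\times[0,\infty)$ and
\[
f^*(Z)=E(Y\mid Z),\qquad R^*=\tfrac12E\{1-|f^*(Z)|\}.
\]
Thus $R^*$ is the Bayes error for predicting $Y$ from $Z$.

Our counterexamples are \emph{spherical models}: $x=\sqrt A\,\theta$ and $y=Y$, where
the law of $(A,Y)$ does not depend on $d$, $A\ge1$, and $\theta$ is independent of
$(A,Y)$ with the uniform distribution $\sigma$ on the unit sphere. Since
\begin{equation}
\sigma\{\theta:|\theta^T\theta'|>u\}\le2e^{-du^2/2}
\quad\text{for every unit vector }\theta',
\label{eq:cap}
\end{equation}
they satisfy (S) with $V=0$ and (N) with $\gamma=1/3$.

\section{The limiting configuration and the optimal error rate}
\label{sec:config}

We include a direct proof of the case of the Dovbysh--Sudakov representation which
we need. Let $(Z_i,Y_i)=(V_i,A_i,Y_i)$ be independent copies of $(Z,Y)$.

\begin{lemma}
\label{lem:config}
\textup{(i)} If the laws of $\|x\|$ are tight, every subsequence has a further
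subsequence satisfying \textup{(S)}.

\textup{(ii)} Under \textup{(S)}, for fixed $n$ and jointly with the labels,
\[
(\|x_i-x_j\|^2)_{0\le i<j\le n}\wto(\|V_i-V_j\|^2+A_i+A_j)_{0\le i<j\le n}.
\]
\end{lemma}

\begin{proof}
(i) Put $\tilde x=x/(1+\|x\|)$ and use an eigenbasis of $E(\tilde x\tilde x^T)$, with
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Their sum is at most one, so that
\[
E\Bigl(\sum_{j>m}\tilde x_0^{(j)}\tilde x_1^{(j)}\Bigr)^2
=\sum_{j>m}\lambda_j^2\le\lambda_{m+1}\le\frac1m.
\]
Together with tightness, this gives \eqref{eq:S2}. The laws of
$((x^{(j)})_j,\|x\|^2,y)$ are tight in the product topology. Let $(V,S,Y)$ be a
subsequential limit. The closed conditions $\sum_{j\le m}(x^{(j)})^2\le\|x\|^2$ pass
to the limit. Hence $V\in\ell_2$ and $A=S-\|V\|^2\ge0$.

(ii) By \eqref{eq:S1} and independence, the labels, the squared norms and the inner
products truncated to $m$ coordinates converge jointly. By \eqref{eq:S2} we may let
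$m\to\infty$, which gives $x_i^Tx_j\wto\langle V_i,V_j\rangle$ for $i\ne j$, jointly
with the other quantities.
\end{proof}

A \emph{continuous distance-based classifier} assigns the label $+1$ with
probability $\chi$, where $\chi$ is a continuous function of $y_1,\dots,y_n$ and of
the distances between $x_0,\dots,x_n$. The function $\chi$ does not depend on $d$,
but it may be designed with full knowledge of the populations.

\begin{proposition}
\label{prop:lower}
Under \textup{(S)}, for every fixed $n$, the expected error rate of a continuous
distance-based classifier converges to a limit which is at least $R^*$. Moreover,
for every law of $(Z,Y)$ there are populations satisfying \textup{(S)} on which no
classifier of any kind has an error rate below $R^*$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:config}(ii), the limit is the error rate of a rule which predicts
$Y_0$ from $Z_0$ and from variables independent of $(Z_0,Y_0)$. For the second claim,
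take $x=(V^{(1)},\dots,V^{(m)},\sqrt A\,\theta)$ and $y=Y$, where
$m=\lfloor d/2\rfloor$ and $\theta$ is an independent uniform unit vector in
$\R^{d-m}$. Then (S) holds, and $x$ is a function of $Z$ and of independent noise.
\end{proof}

\section{The M\"untz condition}
\label{sec:muntz}

Lemma~\ref{lem:config} leads to the limiting kernel
\[
K_*(z,z')=\varphi(\|v-v'\|^2+a+a')
=\int e^{-ta}e^{-ta'}e^{-t\|v-v'\|^2}\,\nu(dt),
\]
where $z=(v,a)$ and $z'=(v',a')$. It is continuous and positive semi-definite on
$\cZ$. Let $H_*$ be its reproducing kernel Hilbert space. Let $\cG$ be the linear
span of the constants and of the functions $K_*(\cdot,(u,a'))$, where $a'\ge0$ and
$u$ has finitely many non-zero coordinates.

\begin{lemma}
\label{lem:unique}
Let $\mu$ be a finite signed measure on $\cZ$ which annihilates all the functions
$K_*(\cdot,(u,a'))$ above.

\textup{(i)} For $t\in\cT$ and bounded measurable $g$, we have
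$\int g(v)e^{-ta}\mu(dz)=0$.

\textup{(ii)} If \eqref{eq:M} holds, then $\mu=0$.
\end{lemma}

\begin{proof}
The function
\[
F_u(t)=\int e^{-t(\|v-u\|^2+a)}\,\mu(dz)
\]
is bounded and analytic on $\operatorname{Re}t>0$. By assumption,
$\int e^{-ta'}F_u(t)\,\nu(dt)=0$ for all $a'\ge0$. Uniqueness of Laplace transforms
gives $F_u=0$ $\nu$-almost everywhere, and hence on $\cT$ by continuity.

(i) Fix $t>0$ such that $F_u(t)=0$ for all $u$. Then
$\int e^{2t\langle u,v\rangle}e^{-t\|v\|^2-ta}\mu(dz)=0$ for all finitely supported
$u$, and these integrals converge absolutely. Hence all finite-dimensional
marginals in $v$ of the measure $e^{-t\|v\|^2-ta}\mu$ vanish. Cylinder sets generate
the Borel sets of $\ell_2$, so its marginal in $v$ vanishes. Dividing by
$e^{-t\|v\|^2}$ gives the claim.

(ii) The zeros of a non-zero bounded analytic function on the right half-plane
satisfy the Blaschke condition $\sum\operatorname{Re}t/(1+|t|^2)<\infty$. Under
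\eqref{eq:M} we thus have $F_u\equiv0$, and the conclusion of (i) holds for all
$t>0$. Taking $g=1_B$ and inverting the Laplace transform in $a$, we get
$\mu(B\times\cdot)=0$ for every Borel set $B$.
\end{proof}

Our positive results use the kernel through the following condition.
\begin{enumerate}[leftmargin=*]
\item[(D)] The function $f^*$ lies in the closure of $\cG$ in $L^2(P_Z)$, where $P_Z$
is the law of $Z$.
\end{enumerate}

\begin{lemma}
\label{lem:dense}
The closure of $\cG$ contains $g(V)e^{-tA}$ for all $t\in\cT$ and bounded measurable
$g$. Condition \textup{(D)} holds if \eqref{eq:M} holds, and also if $A$ is a
function of $Y$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:unique} to $\mu=hP_Z$, where $h\in L^2(P_Z)$ is orthogonal to
$\cG$. This gives the first claim, and shows that $\cG$ is dense under \eqref{eq:M}.
Now let $A$ be a function of $Y$, and fix $t\in\cT$. If $A$ is constant, $f^*$ has the
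form $g(V)e^{-tA}$. Otherwise $f^*(Z)=Y$ is an affine function of $e^{-tA}$.
\end{proof}

\section{Consistency of the SVM}
\label{sec:cons}

\subsection{The HDLSS limit}

\begin{theorem}
\label{thm:bayes}
Assume \textup{(S)} and $P\{f^*(Z)=0\}=0$. Assume \eqref{eq:M}, or more generally
\textup{(D)}. Fix $\rho\ge0$, and if $\rho=0$ assume that $A\ge a_0$ almost surely for
some $a_0>0$. Then
\[
\lim_{n\to\infty}\limsup_{d\to\infty}|E\{R(\hat f)\}-R^*|=0.
\]
\end{theorem}

\begin{proof}
\textit{Step~1.} Fix $n$, and put $\omega(z)=\{1-\varphi(2a)+\rho\}^{-1}$. By
assumption, $\omega(Z)$ lies between two positive constants. By
Lemma~\ref{lem:config}, jointly with the labels,
\[
G+\rho I\wto(K_*(Z_i,Z_j))_{i,j}+\diag(1/\omega(Z_i)),\qquad
K(x_i,x_0)\wto K_*(Z_i,Z_0).
\]
The limiting matrix is positive definite. The pair $(\beta,b)$ is continuous on the
positive definite matrices, as in \citet[Lemma~5.2]{nakayama2026}. Indeed, $\alpha$
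is the unique maximizer in \eqref{eq:dual} and is locally bounded by
\eqref{eq:apriori}, and $b$ is determined by \eqref{eq:kkt} at any index with
$\alpha_i>0$. Hence
\begin{equation}
y_0\hat f(x_0)\wto Y_0f_n(Z_0),\qquad f_n=\sum_i\beta_iK_*(Z_i,\cdot)+b,
\label{eq:limit}
\end{equation}
where $(\beta,b)$ now denotes the solution for the limiting matrix. For it,
\eqref{eq:kkt} reads $\alpha_i=\omega(Z_i)\{1-Y_if_n(Z_i)\}_+$. Together with
$\sum_i\beta_i=0$, this says that $f_n$ is a stationary point, and so a minimizer, of
the convex functional
\begin{equation}
\|w\|_{H_*}^2+\sum_{i=1}^n\omega(Z_i)\{1-Y_if(Z_i)\}_+^2,\qquad f=w+b.
\label{eq:soft}
\end{equation}

\textit{Step~2.} Let $L(f)=E[\omega(Z)\{1-Yf(Z)\}_+^2]$, and let $L_n$ be its
empirical version. Since $(1-Yf)^2=(Y-f)^2$, we have
\[
L(f)\le L(f^*)+E\{\omega(f-f^*)^2\},\quad\text{with equality if }|f|\le1.
\]
Comparison with $f=0$ in \eqref{eq:soft} gives $\|w\|_{H_*}^2\le Cn$. Comparison with
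a fixed $g\in\cG$ gives $L_n(\bar f_n)\le L_n(f_n)\le L_n(g)+O(1/n)$. By
Lemma~\ref{lem:uniform}(ii), $E|L(\bar f_n)-L_n(\bar f_n)|\to0$. Therefore
\begin{equation}
\limsup_{n\to\infty}E\bigl[\omega(Z_0)\{\bar f_n(Z_0)-f^*(Z_0)\}^2\bigr]
\le\inf_{g\in\cG}E\{\omega(g-f^*)^2\},
\label{eq:oracle}
\end{equation}
and the right-hand side is zero by (D).

\textit{Step~3.} By \eqref{eq:limit}, all limit points of $E\{R(\hat f)\}$ as
$d\to\infty$ lie between $P\{Y_0f_n(Z_0)<0\}$ and $P\{Y_0f_n(Z_0)\le0\}$. Both numbers
differ from $R^*=P\{Yf^*(Z)<0\}$ by at most
$P\{|\bar f_n(Z_0)-f^*(Z_0)|\ge|f^*(Z_0)|\}$. This tends to zero by Step~2, because
$f^*(Z)\ne0$ almost surely.
\end{proof}

\begin{remark}
The condition $P\{f^*(Z)=0\}=0$ only serves to exclude ties. It can be dropped if
an independent uniform variable on $[-1/n,1/n]$ is added to $\hat f(x_0)$. The limit
in \eqref{eq:limit} then has no atom, and its error rate exceeds $R^*$ by at most
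$E|\bar f_n(Z_0)-f^*(Z_0)|+1/n$.
\end{remark}

\begin{corollary}
\label{cor:holdout}
Under the assumptions of Theorem~\ref{thm:bayes}, let $n\to\infty$ at any rate as
$d\to\infty$. For $k\le n/2$, train the SVM $\hat f_k$ on the first $k$ observations.
Let $\hat k$ minimize the number of errors on the observations with $i>n/2$. Then
$\limsup_dE\{R(\hat f_{\hat k})\}\le R^*$.
\end{corollary}

\begin{proof}
Hoeffding's inequality and the union bound give
$E\{R(\hat f_{\hat k})\}\le E\{R(\hat f_k)\}+C\sqrt{\log n/n}$ for every $k\le n/2$.
Let $d\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Splitting the kernel by degree}

For $t>0$ and an integer $J\ge0$, write $e^{-t\|x-x'\|^2}=k_t^{\le J}+k_t^{>J}$, where
\[
k_t^{\le J}(x,x')=e^{-t\|x\|^2-t\|x'\|^2}\sum_{j\le J}\frac{(2t\,x^Tx')^j}{j!}.
\]
Both parts are positive semi-definite. The diagonal of the second part is a Poisson
tail probability:
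\[
k_t^{>J}(x,x)=\Gamma_J(2t\|x\|^2),\qquad\Gamma_J(u)=\frac1{J!}\int_0^us^Je^{-s}\,ds.
\]
If $|x^Tx'|\le u\|x\|\|x'\|$ with $u\le1$, the Cauchy--Schwarz inequality applied to
the series gives
\begin{equation}
|k_t^{>J}(x,x')|\le u^{J+1}\{\Gamma_J(2t\|x\|^2)\,\Gamma_J(2t\|x'\|^2)\}^{1/2}.
\label{eq:tail}
\end{equation}
We write $K^{\le J}$ and $K^{>J}$ for the integrals of the two parts against $\nu$.

\begin{lemma}
\label{lem:floor}
Assume \textup{(N)} and $n\le d^q$ for a constant $q$. Then there is $\kappa>0$ such
that $P(G\succeq\kappa I)\to1$.
\end{lemma}

\begin{proof}
Choose $J$ with $\gamma(J+1)>q$. With probability tending to one, $\|\xi_i\|^2\ge a_0$
for all $i$, and the cosines between distinct $\xi_i$ are at most $d^{-\gamma}$ in
absolute value. By \eqref{eq:tail}, the matrix $(k_t^{>J}(\xi_i,\xi_j))$, rescaled to
have unit diagonal, is then within $nd^{-\gamma(J+1)}\le1/2$ of $I$ in operator norm.
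Hence $(e^{-t\|\xi_i-\xi_j\|^2})\succeq\frac12\Gamma_J(2ta_0)I$ for all $t$. The Gaussian
Gram matrix of the $x_i$ is the entrywise product of this matrix and that of the
$x_i-\xi_i$, which is positive semi-definite with unit diagonal. By the Schur product
theorem, it satisfies the same bound. We may take
$\kappa=\frac12\int\Gamma_J(2ta_0)\,\nu(dt)$.
\end{proof}

\subsection{Joint growth of the sample size and the dimension}

\begin{theorem}
\label{thm:joint}
Assume \textup{(S)} with $R^*=0$. Assume \eqref{eq:M}, or more generally
\textup{(D)}. Let $n\to\infty$ and $\rho=o(n)$ as $d\to\infty$. Suppose either that
$\liminf\rho>0$, or that \textup{(N)} holds and $n\le d^q$ for some $q$. Then
$R(\hat f)\to0$ in probability.
\end{theorem}

\begin{proof}
Here $f^*(Z)=Y$. Given $\eps>0$, choose
$g=b_0+\sum_lc_lK_*(\cdot,(u_l,a_l))\in\cG$ with $E\{Y-g(Z)\}^2<\eps^2$. For large $d$,
define
\[
g_d(x)=b_0+\sum_lc_l\,\varphi(\|x-u_l\|^2+a_l),\qquad x\in\R^d.
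\]
The function $\varphi(\|\cdot-u_l\|^2+a_l)$ is the restriction to $\R^d$ of the kernel
centred at $(u_l,\sqrt{a_l})\in\R^{d+1}$. Restriction does not increase the norm, so
that $\|g_d-b_0\|_H\le M=\sum_l|c_l|$, which is free of $d$.

Put $\zeta_i=y_i-g_d(x_i)$. These variables are bounded, and
$E(\zeta_i^2)\to E\{Y-g(Z)\}^2$ by \eqref{eq:S1}. So, with probability tending to one,
$\|\zeta\|\le\eps\sqrt n$ and, by Lemma~\ref{lem:floor} in the second case,
$G+\rho I\succeq\kappa I$ for a constant $\kappa>0$ free of $\eps$. Let
$\kappa'=\max\{\kappa,\rho\}$ and $W=\sum_i\alpha_i=\beta^T(G+\rho I)\beta$. Then
$\|w\|_H^2\le W$ and $\kappa'\|\beta\|^2\le W$. Using $\sum_i\beta_i=0$, we get
\[
W=\sum_i\beta_iy_i=\langle w,g_d-b_0\rangle_H+\beta^T\zeta
\le\sqrt W\bigl(M+\eps\sqrt{n/\kappa'}\bigr).
\]
For large $d$, it follows from this and \eqref{eq:kkt} that
\[
\|w\|_H\le2\eps\sqrt{n/\kappa},\qquad
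\frac1n\sum_i\{1-y_i\hat f(x_i)\}_+\le\frac{\rho W}n\le2\eps^2.
\]
The loss $1-y\bar f(x)$ dominates the error indicator and is dominated by
$\{1-yf(x)\}_+$. Lemma~\ref{lem:uniform}(i) therefore gives
$\limsup_dE\{R(\hat f)\}\le2\eps^2+C\eps/\sqrt\kappa$. Let $\eps\to0$.
\end{proof}

\section{The inconsistency and the main theorem}
\label{sec:incons}

\subsection{Noise levels which the kernel cannot distinguish}

\begin{lemma}
\label{lem:annihilator}
Suppose that \eqref{eq:M} fails. For every $J$, there is a non-zero real function
$\psi\in L^1(0,\infty)$ such that
\begin{equation}
\int\psi(a)\,da=0,\qquad\int a^je^{-ta}\psi(a)\,da=0\quad(t\in\cT,\ 0\le j\le J).
\label{eq:annih}
\end{equation}
\end{lemma}

\begin{proof}
Since \eqref{eq:M} fails, the Blaschke product
\[
\mathcal B(s)=\prod_{t\in\cT,\,t\le1}\frac{s-t}{s+t}\prod_{t\in\cT,\,t>1}\frac{t-s}{t+s}
\]
converges locally uniformly off $(-\cT)\cup\{0\}$. It is bounded by one on the right
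half-plane and has modulus one on the imaginary axis away from the origin. For real
$u\ne0$,
\[
|\mathcal B'(iu)|\le\sum_{t\in\cT}\frac{2t}{t^2+u^2}\le C(1+u^{-2}).
\]
Put $F(s)=s^2(1+s)^{-3}\mathcal B(s)^{J+1}$. Since $|F(s)|\le|1+s|^{-1}$ on the right
half-plane, the Paley--Wiener theorem shows that $F$ is the Laplace transform of some
$\psi\in L^2(0,\infty)$. This function is non-zero, and it is real because $F$ is real
on $(0,\infty)$. The function $u\mapsto F(iu)$ is continuous, and its derivative is at
most $C(1+|u|)^{-1}$ in modulus for $u\ne0$. By Plancherel's theorem,
$a\psi(a)\in L^2$, and so $\psi\in L^1$. Finally, \eqref{eq:annih} states that
$F(0+)=0$ and that $F$ vanishes to order $J+1$ on $\cT$.
\end{proof}

\subsection{The strong inconsistency}

\begin{theorem}
\label{thm:necessity}
Suppose that \eqref{eq:M} fails, and let $q,\eps>0$. There is a spherical model with
$R^*=0$ and $P(Y=1)=3/4$ such that, whenever $n\to\infty$ and $n\le d^q$,
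\[
\liminf_{d\to\infty}P\{e(2)\ge1-\eps\text{ for every }\rho\ge0\}\ge1-\eps.
\]
\end{theorem}

\begin{proof}
\textit{Step~1.} We construct the model. Choose $J$ with $(J+1)/3>q$, and take $\psi$
from Lemma~\ref{lem:annihilator}. Normalize it so that its positive and negative
parts $\psi_\pm$ are probability densities. Given $Y=\pm1$, let $A-a_0$ have the
density $\psi_\pm$, where $a_0\ge1$ will be large. The two laws are mutually singular,
so that $R^*=0$.

Let $\phi(x)=K^{\le J}(x,\cdot)$, regarded as an element of the Hilbert space of
$K^{\le J}$. Then
\[
\|\phi(x)\|^2\le\eta:=1-\int\Gamma_J(2ta_0)\,\nu(dt),
\]
and $\eta\to0$ as $a_0\to\infty$. We assume $\eta\le1/4$. Averaging
$k_t^{\le J}(\sqrt a\,\theta,x')$ over $\theta$ removes the odd powers and leaves
$e^{-ta}$ times a polynomial in $a$ of degree at most $J$. The equalities
\eqref{eq:annih} are preserved by translating $\psi$. Hence Fubini's theorem gives
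\begin{equation}
E\{\phi(x)\mid y=1\}=E\{\phi(x)\mid y=-1\}.
\label{eq:means}
\end{equation}

\textit{Step~2.} Put $p=n^{-1}\sum_iy_i$, $\tilde y_i=y_i-p$ and
$U=\sum_i\tilde y_i\phi(x_i)$. We have $\sum_i\tilde y_i=0$ and $\|\tilde y\|^2\le n$.
Conditioning on the labels and using \eqref{eq:means}, we get $E\|U\|^2\le\eta n$.
Let $\Delta=(K^{>J}(x_i,x_j))-I$. By Markov's inequality, \eqref{eq:cap} and
\eqref{eq:tail} with $u=d^{-1/3}$, the event
\[
\|U\|^2\le\sqrt\eta\,n,\qquad\|\Delta\|\le2\eta,\qquad|p-\tfrac12|\le\eta/2
\]
has probability at least $1-\sqrt\eta-o(1)$. We work on this event, which does not
depend on $\rho$. Below, $C$ denotes absolute constants.

\textit{Step~3.} We locate the dual solution. Put $s=1+\rho$ and
$w_0=\sum_i\beta_i\phi(x_i)$. Since $G+\rho I\succeq(s/2)I$, \eqref{eq:apriori} gives
$\|\beta\|\le2\sqrt n/s$. On the feasible set,
$\sum_i\alpha_i=\beta^T\tilde y$, so the objective in \eqref{eq:dual} equals
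\[
s^{-1}\|\tilde y\|^2-s^{-1}\|s\beta-\tilde y\|^2-\beta^T\Delta\beta-\|w_0\|^2.
\]
We compare the solution with the feasible point $\beta=\tilde y/s$ and obtain
\[
s^{-1}\|s\beta-\tilde y\|^2+\|w_0\|^2\le s^{-2}(8\eta+2\eta+\sqrt\eta)\,n.
\]
As $s\ge1$, this implies
\begin{equation}
\|s\beta-\tilde y\|^2+\|w_0\|^2\le11\sqrt\eta\,n.
\label{eq:close}
\end{equation}

\textit{Step~4.} Let $h=\langle w_0,\phi\rangle+b$. If $\alpha_i>0$, \eqref{eq:kkt}
gives $h(x_i)-p=\tilde y_i-s\beta_i-(\Delta\beta)_i$. If $\alpha_i=0$, then
$|s\beta_i-\tilde y_i|=|\tilde y_i|\ge1/3$. In both cases,
\[
|\bar h(x_i)-p|\le6|s\beta_i-\tilde y_i|+|(\Delta\beta)_i|.
\]
By \eqref{eq:close}, we get $n^{-1}\sum_i|\bar h(x_i)-\frac12|\le C\eta^{1/4}$ and
$\|w_0\|\le C\eta^{1/4}\sqrt n$. Apply Lemma~\ref{lem:uniform}(i) and Markov's
inequality. Outside a further event of probability at most $C\eta^{1/8}$, we have for
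every $\rho$
\[
E\bigl\{|\bar h(x_0)-\tfrac12|\bigm|\text{training data}\bigr\}\le C\eta^{1/8}.
\]
By \eqref{eq:cap} and \eqref{eq:tail}, $|\hat f(x_0)-h(x_0)|\le2nd^{-(J+1)/3}\to0$
outside a set of $x_0$ of probability $o(1)$. Hence $\hat f(x_0)<0$ has conditional
probability at most $C\eta^{1/8}$. Since $P(Y=-1)=1/4$, we obtain
$e(2)\ge1-4C\eta^{1/8}$. Choose $a_0$ large.
\end{proof}

\subsection{The main theorem}

We call a sample size $n=n(d)$ \emph{polynomial} if $n\to\infty$ and $n\le d^q$ for
some $q$. This includes arbitrarily slow growth.

\begin{theorem}
\label{thm:main}
For a kernel \eqref{eq:kernel}, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The M\"untz condition \eqref{eq:M} holds.
\item For all populations satisfying \textup{(S)} with $A$ bounded away from zero and
$P\{f^*(Z)=0\}=0$, the hard-margin SVM satisfies
$\lim_n\limsup_dE\{R(\hat f)\}=R^*$.
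\item For all populations satisfying \textup{(S)} and \textup{(N)} with $R^*=0$, and
for every polynomial sample size, the hard-margin SVM satisfies $R(\hat f)\to0$ in
probability.
\item There is a polynomial sample size such that $\inf_{\rho\ge0}R(\hat f)\to0$ in
probability for every spherical model with $R^*=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:bayes} and~\ref{thm:joint}, (a) implies (b) and (c). Clearly (c)
implies (d), and (d) implies (a) by Theorem~\ref{thm:necessity}. Finally, suppose
that (b) holds and (a) fails. Take the model of Theorem~\ref{thm:necessity} with
$q=1$ and $\eps=1/2$. By (b) and a diagonal argument, there is $n\to\infty$ with
$n\le d$ and $E\{R(\hat f)\}\to0$. This contradicts that theorem.
\end{proof}

The same condition governs the two-sample problem. Let $\pi_1$ and $\pi_2$ be the laws
of $x$ given $y=1$ and $y=-1$. Their squared maximum mean discrepancy
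\citep{gretton2012} is $\mathcal D^2=\iint K\,d(\pi_1-\pi_2)\,d(\pi_1-\pi_2)$.

\begin{corollary}
\label{cor:mmd}
Assume \eqref{eq:M}, \textup{(S)} and $0<P(Y=1)<1$. If $\mathcal D\to0$, then for every
fixed $n$ the limiting matrix of distances is independent of the labels. If
\eqref{eq:M} fails, then for every $q$ there is a spherical model with $R^*=0$ and
$\mathcal D^2=O(d^{-q})$.
\end{corollary}

\begin{proof}
Let $\mu$ be the difference of the two conditional laws of $Z$. By
Lemma~\ref{lem:config}, $\mathcal D^2\to\|\int K_*(z,\cdot)\mu(dz)\|_{H_*}^2$. If this
limit vanishes, Lemma~\ref{lem:unique} gives $\mu=0$, so that $Z$ and $Y$ are
independent. In the model of Theorem~\ref{thm:necessity}, $K^{\le J}$ contributes
nothing to $\mathcal D^2$ by \eqref{eq:means}. By \eqref{eq:tail}, $K^{>J}$ contributes
at most $4E|\theta_0^T\theta_1|^{J+1}=O(d^{-(J+1)/2})$.
\end{proof}

\section{Choice of the scale parameter}
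\label{sec:scale}

\subsection{Noise levels which are constant within the classes}

Lemma~\ref{lem:dense} gives the following answer in the model of
\citet{nakayama2026}, with the labels drawn at random.

\begin{corollary}
\label{cor:nakayama}
If $A$ is a function of $Y$, Theorems~\ref{thm:bayes} and~\ref{thm:joint} hold for the
Gaussian kernel $e^{-t\|x-x'\|^2}$ with any fixed $t>0$.
\end{corollary}

Thus, in that model, it suffices to take the squared bandwidth proportional to the
total variance. As $n$ grows, the hard-margin SVM attains $R^*$ without any bias
correction or removal of spikes.

\subsection{Failure of the Gaussian kernel at all scales}

Theorem~\ref{thm:necessity} concerns one fixed kernel. In practice, the scale of the
Gaussian kernel is tuned on the data and may tend to zero or infinity with $d$. The
next theorem covers every such choice.

\begin{theorem}
\label{thm:gauss}
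Let $q,\eps>0$. There is a spherical model with finitely many radii and $R^*=0$ which
has the following property. If $n\to\infty$ and $n\le d^q$, then with probability
tending to one, the SVM with the kernel $e^{-t\|x-x'\|^2}$ satisfies
\[
e(1)+e(2)\ge1-\eps\quad\text{simultaneously for all }t>0\text{ and }\rho\ge0.
\]
\end{theorem}

A rule which ignores $x_0$ has $e(1)+e(2)=1$. On the same model and with the same
sample sizes, the hard-margin SVM with the Laplace kernel has $e(1)+e(2)\to0$ in
probability by Theorem~\ref{thm:joint}.

\begin{proof}
\textit{Step~1.} Choose positive integers $J_0$, $J$ and $k$ with
\[
(J_0+1)/3>q,\qquad(J+1)/3>J_0+5q+4,\qquad(3J+6)/k\le\eps/3.
\]
Take radii $1=r_1<\dots<r_{2k}$ with $r_{2k}^{2(J_0+1)}=2$. Let $P(Y=1)=9/10$. Let
$\sqrt A$ be uniform on the odd-indexed radii when $Y=1$, and on the even-indexed radii
when $Y=-1$.

Let $n_\pm$ be the class sizes and $\theta_i=x_i/\|x_i\|$. We work on the event that
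$n_+\ge5n_->0$ and $|\theta_i^T\theta_j|\le d^{-1/3}$ for all $1\le i<j\le n$. Its
probability tends to one. Call a unit vector $\theta$ \emph{typical} if
$|\theta^T\theta_i|\le d^{-1/3}$ for $i=1,\dots,n$. By \eqref{eq:cap}, the typical
vectors have measure $1-o(1)$. From now on, all constants and $o(1)$ terms are uniform
in $t$, $\rho$ and the sample.

\textit{Step~2.} Put $c=\Gamma_{J_0}(2t)$. The integral formula gives
$\Gamma_{J_0}(\lambda u)\le\lambda^{J_0+1}\Gamma_{J_0}(u)$ for $\lambda\ge1$, so that
$c\le\Gamma_{J_0}(2tr_l^2)\le2c$ for all $l$. As in Lemma~\ref{lem:floor},
$G\succeq(c/2)I$, and hence $\sum_i\alpha_i\le2n/c$. For $m\in\{J_0,J\}$, define
\[
h_m(x)=b+\sum_i\beta_ik_t^{\le m}(x_i,x),\qquad\delta_m=4nd^{-(m+1)/3}=o(1).
\]
Since $\Gamma_J\le\Gamma_{J_0}$, \eqref{eq:tail} gives
\begin{equation}
|\hat f(r_l\theta)-h_m(r_l\theta)|\le\delta_m
\quad\text{for all $l$ and all typical }\theta.
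\label{eq:approx}
\end{equation}
In the same way, $|\hat f(x_i)-h_{J_0}(x_i)-c_i\beta_i|\le\delta_{J_0}$, where
$c_i=\Gamma_{J_0}(2t\|x_i\|^2)\in[c,2c]$. We claim that
\begin{equation}
\max_ih_{J_0}(x_i)>1/4.
\label{eq:notsmall}
\end{equation}
Otherwise, for large $d$, \eqref{eq:kkt} gives $(c+\rho)\alpha_i\ge1/3$ when $y_i=1$,
and $(c+\rho)\alpha_i\le4/3$ when $y_i=-1$. Since $n_+\ge5n_-$, this contradicts
$\sum_i\beta_i=0$.

\textit{Step~3.} Suppose $t\ge(q+1)\log d$. Then $c\ge1/2$ for large $d$, and
$|k_t^{\le J_0}|\le Ce^{-t}$ on our spheres. Hence $|h_{J_0}-b|\le Cne^{-t}=o(1)$ there.
By \eqref{eq:notsmall} and \eqref{eq:approx}, $\hat f(r_l\theta)>0$ for all $l$ and all
typical $\theta$. Thus $e(2)=1-o(1)$. In the remaining steps we may assume
$e^t\le d^{q+1}$.

\textit{Step~4.} Let $\Theta$ be the set of typical $\theta$ for which the sequence
$\sgn\hat f(r_l\theta)$, $l=1,\dots,2k$, changes at least $3J+7$ times. We show that
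\begin{equation}
|h_J(r\theta)|\le Ce^{2t}\delta_J\qquad(\theta\in\Theta,\ r_1\le r\le r_{2k}).
\label{eq:ray}
\end{equation}
For $m\in\{J_0,J\}$ we can write
\[
h_m(r\theta)=b+e^{-tr^2}\sum_{j\le m}p_j(\theta)r^j,
\]
where $p_j$ is a polynomial of degree at most $j$ which does not depend on $m$. Fix
$\theta\in\Theta$ and put $h(r)=h_J(r\theta)$. Then $Q(r)=e^{tr^2}h'(r)$ is a polynomial
of degree at most $J+1$.

By \eqref{eq:approx}, after replacing $h$ by $-h$ if necessary, there are
$s_0<\dots<s_{3J+7}$ among the radii with $(-1)^lh(s_l)\ge-\delta_J$. The mean value
theorem gives $u_l\in(s_{l-1},s_l)$ with $(-1)^lQ(u_l)\ge-Ce^{2t}\delta_J$. Keep the
$J+3$ points with $l=1,4,\dots,3J+7$. They are separated by a positive constant, and
their signs $(-1)^l$ still alternate. The divided difference of $Q$ over these points
is zero. Its weights alternate in sign, and their moduli lie between two positive
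constants. The one-sided bounds therefore force $|Q(u_l)|\le Ce^{2t}\delta_J$ at all
these points. By Lagrange interpolation, $|h'|\le|Q|\le Ce^{2t}\delta_J$ on
$[r_1,r_{2k}]$. Since $h(s_0)\ge-\delta_J$ and $h(s_1)\le\delta_J$, we obtain
\eqref{eq:ray}.

\textit{Step~5.} We show that $\sigma(\Theta)<\eps/3$. Suppose not, and fix
$\theta'\in\Theta$. For $\theta\in\Theta$, \eqref{eq:ray} shows that the polynomial
$\sum_{j\le J}\{p_j(\theta)-p_j(\theta')\}r^j$ is bounded by $Ce^{4t}\delta_J$ on
$[r_1,r_{2k}]$. The same then holds for its coefficients, with another $C$.
Lemma~\ref{lem:remez} extends this from $\Theta$ to the whole sphere: for $j\le J_0$,
\[
\sup_{\|\theta\|=1}|p_j(\theta)-p_j(\theta')|\le Cd^{J_0}e^{4t}\delta_J
\le Cd^{J_0+5q+4-(J+1)/3}=o(1).
\]
Hence $h_{J_0}(r_l\theta)=h_{J_0}(r_l\theta')+o(1)$ for every unit vector $\theta$,
including the training directions. By \eqref{eq:approx} and \eqref{eq:ray},
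\[
|h_{J_0}(r_l\theta')|\le\delta_{J_0}+\delta_J+Ce^{2t}\delta_J=o(1).
\]
This contradicts \eqref{eq:notsmall}.

\textit{Step~6.} For a typical $\theta\notin\Theta$, at most $3J+6$ of the $k$ pairs
$(r_{2l-1}\theta,r_{2l}\theta)$ receive two different labels. In every other pair,
exactly one point is misclassified. Therefore, for large $d$,
\[
e(1)+e(2)\ge\{1-\eps/3-o(1)\}\{1-(3J+6)/k\}\ge1-\eps.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:gauss} also holds for the usual hinge loss, simultaneously for all
costs $C_0>0$. In that case $\alpha_i\le C_0$ and $\beta^TG\beta\le\sum_i\alpha_i$, so
\eqref{eq:apriori} remains valid. In the proof of \eqref{eq:notsmall}, the two bounds
become $\alpha_i\ge\min\{C_0,1/(3c)\}$ and $\alpha_i\le\min\{C_0,4/(3c)\}$, which give
the same contradiction. The loss is used nowhere else.
\end{remark}

\subsection{Kernels which can be repaired by tuning}

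Some kernels violate \eqref{eq:M} although $\cT$ is infinite, for example when
$\cT=\{2^j:j\ge1\}$. The next result places them between the Laplace and Gaussian
kernels.

\begin{proposition}
\label{prop:tuning}
Consider the hard-margin SVM with the kernel $\varphi(\lambda\|x-x'\|^2)$.

\textup{(i)} Let $\cT$ be infinite. Under \textup{(S)} with $0<a_0\le A\le a_1$ and
$P\{f^*(Z)=0\}=0$,
\[
\lim_{\lambda\to0}\limsup_{n\to\infty}\limsup_{d\to\infty}|E\{R(\hat f)\}-R^*|=0.
\]

\textup{(ii)} Let $\cT$ have $k$ points. There is a spherical model with $R^*=0$ such
that $\liminf_n\liminf_dE\{R(\hat f)\}\ge1/(k+2)$ for every $\lambda>0$.
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:dense}, the closure of $\cG$ contains $g(V)e^{-\lambda tA}$ for
$t\in\cT$. Take the divided difference in $t$ over $j+1$ fixed points of $\cT$, and
divide by $\lambda^j$. As $\lambda\to0$, the result converges uniformly to
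$g(V)(-A)^j/j!$. Since $A$ is bounded, such functions span a dense subspace of
$L^2(P_Z)$. Hence the distance from $f^*$ to $\cG$ tends to zero. The function
$1-\varphi(2\lambda a)$ is increasing and concave and vanishes at $a=0$, so
$\sup\omega/\inf\omega\le a_1/a_0$ on $[a_0,a_1]$ for all $\lambda$. Now apply
\eqref{eq:oracle} and Step~3 of the proof of Theorem~\ref{thm:bayes}.

(ii) Take $k+2$ equally likely radii with alternating labels. The function $f_n$ in
\eqref{eq:limit} is a combination of $1$ and $e^{-\lambda ta}$, $t\in\cT$. These form a
Chebyshev system of dimension $k+1$. So the values of $f_n$ at the $k+2$ radii satisfy
a linear relation whose coefficients strictly alternate in sign. Either $f_n$ has
strictly the wrong sign at some radius, or it vanishes at all of them. The second case
forces $\sum_iY_i\omega(Z_i)=\sum_i\beta_i=0$, and the probability of this tends to zero
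as $n\to\infty$ by the central limit theorem. The claim follows from \eqref{eq:limit}.
\end{proof}

\section{Concluding remarks}
\label{sec:conclude}

In a fixed dimension, all the kernels \eqref{eq:kernel} are universal. In the HDLSS
limit, the noise level becomes an additional coordinate, and each Gaussian component of
the kernel sees it through the single function $e^{-tA}$. Universal consistency thereby
becomes a question on the completeness of exponentials. Table~\ref{tab} summarizes the
answer.

\begin{table}[ht]
\centering
\caption{The hard-margin SVM with a radial kernel in the HDLSS limit.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Support $\cT$ & Example & Fixed scale & Tuned scale, bounded $A$\\
\midrule
satisfies \eqref{eq:M} & Laplace, Mat\'ern & universal & universal\\
infinite, violates \eqref{eq:M} & $\cT=\{2^j\}$ & not universal & universal\\
finite & Gaussian & not universal & not universal\\
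\bottomrule
\end{tabular}
\end{table}

The following problems are not settled here.
\begin{enumerate}[label=(\roman*)]
\item When $R^*>0$, Theorem~\ref{thm:bayes} lets $d$ grow first, and
Corollary~\ref{cor:holdout} uses a validation step. We have not determined the joint
growth rates for which the hard-margin SVM on the full sample attains $R^*$.
\item The sample size needed under \eqref{eq:M} does not grow with $d$, but it may be
large. We give no rates. They should depend on the masses of $\nu$ as well as on its
support.
\item We have treated radial kernels only. The characterization for general
rotation-invariant kernels remains to be worked out.
\end{enumerate}

\appendix
\section{Mathematical tools}
\label{app}

\subsection{A uniform law for clipped functions}

\begin{lemma}
\label{lem:uniform}
Let $(z_i,y_i)$, $i\le n$, be i.i.d.\ with law $P$ and empirical measure $P_n$. Let
$\phi$ take values in a separable Hilbert space, with $\|\phi\|\le1$. Let $\ell(u,z,y)$
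be bounded by $L$ and $L$-Lipschitz in $u\in[-1,1]$. Put
\[
D_n(B)=E\sup_f\bigl|(P_n-P)\,\ell(\bar f(z),z,y)\bigr|,
\]
where $f=\langle w,\phi\rangle+b$ ranges over $\|w\|\le B\sqrt n$ and $b\in\R$.

\textup{(i)} $D_n(B)\le CL(B+n^{-1/2})$ for an absolute constant $C$.

\textup{(ii)} For fixed $P$, $\phi$, $\ell$ and $B$, we have $D_n(B)\to0$.
\end{lemma}

\begin{proof}
By symmetrization and contraction \citep{vaart1996},
$D_n(B)\le CL(\mathfrak R+n^{-1/2})$, where
$\mathfrak R=E\sup_f|n^{-1}\sum_i\epsilon_i\bar f(z_i)|$ and the $\epsilon_i$ are
independent random signs.

(i) The restriction $|b|\le1+B\sqrt n$ does not change the class of clipped functions.
Removing the clipping by contraction then gives $\mathfrak R\le C(B+n^{-1/2})$.

(ii) Let $\phi_k$ be $\phi$ with its first $k$ coordinates in a fixed orthonormal basis
removed. Then $\tau_k=E\|\phi_k(z)\|^2\to0$. The operator
$\Phi:w\mapsto(\langle w,\phi_k(z_i)\rangle)_i$ satisfies
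$E\|\Phi\|_{\mathrm{HS}}^2=n\tau_k$, and its $(l+1)$th singular value is at most
$\|\Phi\|_{\mathrm{HS}}/\sqrt l$. Hence every vector $(f(z_i))_i$ is within distance
$B\sqrt{n/l}\,\|\Phi\|_{\mathrm{HS}}$ of one subspace of $\R^n$, which is determined by
the $z_i$ and has dimension at most $k+l+1$. The clipped vectors of an $m$-dimensional
subspace form a VC-subgraph class of index at most $m+2$. By the entropy bound for such
classes and chaining \citep[Sections~2.2 and~2.6]{vaart1996}, their Rademacher average
is at most $C\sqrt{m/n}$. Thus
\[
\mathfrak R\le C\sqrt{(k+l+1)/n}+B\sqrt{n\tau_k/l}.
\]
Take $l=\lceil\delta n\rceil$, and let $n\to\infty$, $k\to\infty$ and $\delta\to0$ in
this order.
\end{proof}

\subsection{A Remez inequality on the sphere}

\begin{lemma}
\label{lem:remez}
Let $p$ be a polynomial of degree at most $j$ on $\R^d$, where $j\ge1$ and $d\ge3$. If
$\sigma(\Theta)\ge\eps$, then $\sup_{\|\theta\|=1}|p(\theta)|\le Cd^j\sup_\Theta|p|$,
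where $C$ depends only on $j$ and $\eps$.
\end{lemma}

\begin{proof}
Let $\theta^*$ maximize $|p|$ on the sphere. Write a uniform unit vector as
$\theta^*\cos\tau+v\sin\tau$, where $v$ is a unit vector orthogonal to $\theta^*$. The
angle $\tau\in[0,\pi]$ is independent of $v$. Its density is proportional to
$\sin^{d-2}\tau$ and is at most $\sqrt d$. So, for some $v$, the angles which give a
point of $\Theta$ have Lebesgue measure at least $\eps/\sqrt d$. Among them we can choose
$\tau_0,\dots,\tau_{2j}$ at mutual distances at least $\eps/(5j\sqrt d)$. On this great
circle, $p$ is a trigonometric polynomial $\tilde p$ of degree at most $j$, and
\[
p(\theta^*)=\tilde p(0)=\sum_{l=0}^{2j}\tilde p(\tau_l)
\prod_{m\ne l}\frac{\sin(-\tau_m/2)}{\sin\{(\tau_l-\tau_m)/2\}}.
\]
Each product has $2j$ factors of modulus at most $C\sqrt d$.
\end{proof}

\end{document}
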